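# Making Greedy Load Management Safe in Anycast-based CDNs: The Latency Price under Shortest-Path Routing with Nearby Resolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an anycast Content Distribution Network (CDN), a user and its DNS resolver may be routed to different nodes. Sinha, Mani, Liu, Flavel and Maltz showed that this mismatch can drive the greedy heuristic of FastRoute into an overload that the affected node cannot undo. We ask what it costs to remove the problem by changing the routing. We assume shortest-path routing with one additive offset per site, an idealization of path prepending, and we allocate capacities after the routing is fixed. Suppose that, at each user location, all but a fraction $\delta$ of the requests use a resolver within distance $r$. For every network with $N$ sites and every $\epsilon>0$ with $\delta+\epsilon<1/2$, we construct offsets under which the unmodified heuristic converges to an overload-free state for every arrival vector. In that state, each node admits at least a fraction $1-2(\delta+\epsilon)$ of what it could admit at any overload-free operating point. The mean latency at nominal demand grows by at most $5r\ln N/\epsilon$. The sites find the offsets by taking turns, each measuring only its own load. In the second half of the paper, we show that in the worst case an extra latency of order $r\ln N$ is necessary, whatever the capacities. If sites can only be switched on or off, the latency may have to grow by a factor polynomial in $N$.

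## 1. Introduction

Content Distribution Networks reduce latency by serving users from nearby proxies. With anycast, all proxies announce one address and Internet routing decides which proxy a user reaches. This makes the system easy to operate, but the routing takes no account of load.

The FastRoute architecture [2] controls load through DNS. Each *node* consists of a proxy and a DNS server. When the proxy is overloaded, the DNS server sends more of its queries to a remote data-center, and when the proxy has room, it sends fewer. This *greedy heuristic* needs no coordination. However, a DNS query comes from the user's resolver, which need not reach the same node as the user. A proxy can therefore be flooded by traffic that other nodes admit.

Sinha *et al.* [1] describe this coupling by a correlation matrix. They give an optimal dual algorithm, which needs entries of the matrix and a stream of control packets. For the greedy heuristic, they give a polytope of safe arrival rates, and a condition under which a system of *two* nodes is safe at all arrival rates. They ask for an extension to more nodes, and they note that large deployments are often strongly coupled. Their operator must thus choose between a simple algorithm that may fail and a more complex one that does not.

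That choice takes the correlation matrix as given. In practice, operators change anycast routing by selecting sites [3] and by prepending to their announcements [4]. Keeping a single site removes all coupling, but also gives up the latency benefit of the CDN. In this paper we ask how much latency *must* be given up to make the greedy heuristic safe at every load.

There is a large literature on partitioning a network into small regions with small boundaries, beginning with ball growing [5]. The closest work is that of Miller, Peng and Xu [6], whose regions are defined by random additive shifts of the distances. Deterministic constructions are also known [7]. These results control the boundary in total or in expectation. That is not enough here, because a single thin region can cause an arbitrarily large overload (Section 3.2). Tilings in which every tile has a small boundary are known for amenable groups [8] and for graphs of subexponential growth [9]. Those tiles are not required to arise from any routing. We need a guarantee for every region, in an arbitrary network, with only one number to choose per site.

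The contributions of this paper are as follows.

- In Section 2, we add shortest-path routing with offsets to the model of [1]. We assume that most requests at each user location use a resolver within distance $r$.
- In Section 3, we give a calibration algorithm in which the sites take turns and each observes only its own load. It gives *every* region a small boundary. The objective comes from entropy-constrained quantization [10, 11]. The new step is to show that its coordinate-wise minima obey, in each region separately, a deterministic analogue of the exponential-gap lemma of [6].
- In Section 4, we prove the main theorem. With these offsets and with capacities equal to the nominal loads, the greedy heuristic converges to an overload-free state for all arrival rates. It is nearly optimal at each node when few resolvers are remote.
- In Section 5, we show that the logarithmic latency price cannot be avoided in the worst case, and that site selection alone can require a polynomial price.

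## 2. System Model

**Sites and hosts:** There are $N\ge2$ candidate sites and finitely many hosts in a metric space with distance $d$. A host is a user location, a resolver, or both. User location $u$ generates a share $\nu(u)>0$ of the nominal demand, where $\sum_u\nu(u)=1$. Let $\nu_{\min}=\min_u\nu(u)$.

**Resolvers:** A fraction $R(u,\ell)$ of the requests at $u$ uses resolver $\ell$. We call this assignment *$(r,\delta)$-local* if
$$\sum_{\ell:\,d(u,\ell)>r}R(u,\ell)\le\delta\qquad\text{for every }u.$$
The exceptional requests may use resolvers anywhere.

**Anycast routing:** Site $j$ has an *offset* $p_j\in[0,\infty]$, which applies to both its DNS server and its proxy. The value $\infty$ means that the site is withdrawn, and at least one offset is finite. Host $w$ is routed to
$$Q(w)=\arg\min_j\,\{d(w,j)+p_j\},$$
with ties going to the lowest index. The *cell* of $j$ is the set of user locations routed to $j$, and $v_j$ is its share of the demand. Put $d_0(u)=\min_j d(u,j)$. The mean latency and its smallest possible value are
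$$D=\sum_u\nu(u)\,d(u,Q(u)),\qquad D_0=\sum_u\nu(u)\,d_0(u).$$

**Inter-node coupling:** The nominal traffic whose query reaches $i$ and whose request reaches $j$ is
$$F_{ij}=\sum_{u:\,Q(u)=j}\ \sum_{\ell:\,Q(\ell)=i}\nu(u)R(u,\ell).$$
Thus $\sum_iF_{ij}=v_j$. A site that receives queries or requests is a *node*. The routing has *leak at most $\lambda$* if
$$\sum_{i\ne j}F_{ij}\le\lambda v_j\qquad\text{for every }j. \tag{1}$$
In words, each DNS server controls all but a fraction $\lambda$ of the nominal load of its own proxy.

**System equations:** The DNS arrival rate at node $i$ is $A_i=a_i\sum_jF_{ij}$, where the *arrival vector* $a\ge0$ is arbitrary. Node $i$ admits a fraction $x_i(t)$ of its queries and offloads the rest. The load on proxy $j$ is
$$S_j(t)=\sum_iF_{ij}\,a_i\,x_i(t). \tag{2}$$
This is the model of [1] with correlation matrix $C_{ij}=F_{ij}/\sum_kF_{ik}$. As there, $C$ stays fixed when the arrival rates change. Given capacities $T_j>0$ and a gain $\beta>0$, the greedy heuristic of [1] is
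$$\dot x_j=-\beta\,x_j(1-x_j)(S_j-T_j),\qquad 0<x_j(0)<1. \tag{3}$$
Equivalently,
$$\frac{d}{dt}\ln\frac{x_j}{1-x_j}=\beta\,(T_j-S_j). \tag{4}$$
The right side of (4) is bounded, so the solution exists and stays in the open unit cube for all time.

## 3. An Optimization Framework

### 3.1 Motivation

Small cells give low latency, but they separate many users from their resolvers. Large cells have the opposite effect. The following example shows that a good compromise on average does not suffice.

### 3.2 Locally Uncontrollable Overload: An Example

Place $N$ sites on a ring with unit edges, where $N\ge10$ is a multiple of five. Each vertex has the same number of users, who divide equally between resolvers at the two adjacent vertices. With zero offsets, $F_{ii}=0$ for all $i$. If queries arrive only at node $i$, its own proxy stays idle. It therefore admits everything, however heavily its neighbors are loaded.

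Keeping every fifth site gives leak $1/5$ at mean latency $6/5$, and Lemma 4.1 below shows that this is safe. In contrast, any routing in which even one cell is a single vertex fails as before, however small the leak of the other cells.

For $K\ge1$, we say that the system *admits a $K$-fold overload* if there are an arrival vector and a node $j$ such that, from every initial state,
$$x_j(t)\to0\qquad\text{and}\qquad\lim_{t\to\infty}S_j(t)>KT_j.$$
The case $K=1$ is the locally uncontrollable overload of [1].

> **Lemma 3.1.** The system admits a $K$-fold overload in each of the following cases.
>
> 1. Some $a\ge0$ satisfies $(F^{\mathsf T}a)_i<T_i$ whenever $a_i>0$, and $(F^{\mathsf T}a)_j>KT_j$ for some $j$.
> 2. Two nodes satisfy $F_{ij}=F_{ji}>K\max(F_{ii},F_{jj})$. Here the capacities are arbitrary.

*Proof.* See Appendix A.1.

### 3.3 Mathematical Formulation

Fix $r>0$ and $0<\epsilon<1/2$, and put
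$$\tau=\frac{5r}{\epsilon},\qquad \gamma=\frac{r^2\nu_{\min}}{10\tau}=\frac{\epsilon^2\tau\,\nu_{\min}}{250}.$$
Let $c(u)=\min_j\{d(u,j)+p_j\}$. We work with the cost function
$$W(p)=\sum_u\nu(u)\,c(u)+\tau\sum_je^{-p_j/\tau}. \tag{5}$$
We call $p$ *stable* if no change of a single offset lowers $W$ by more than $\gamma$.

**Discussion.** Let $H(Q)=\sum_jv_j\ln(1/v_j)$. For a fixed routing, the terms $v_jp_j+\tau e^{-p_j/\tau}$ of (5) are smallest at $p_j=\tau\ln(1/v_j)$. Hence
$$W(p)\ge D+\tau H(Q)+\tau. \tag{6}$$
Up to a constant, the right side is the objective of entropy-constrained quantization [10]. The rule $p_j=\tau\ln(1/v_j)$ makes busy sites *more* attractive, so that thin cells tend either to grow or to disappear.

The resolvers do not appear in (5). They enter the analysis through the *margin* of a user,
$$g(u)=\min_{i\ne Q(u)}\{d(u,i)+p_i\}-c(u)\in[0,\infty].$$
If $g(u)>2r$, then every resolver within distance $r$ of $u$ is also routed to $Q(u)$. The key lemma shows that small margins are rare in every cell.

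> **Lemma 3.2.** If $p$ is stable and $v_j>0$, then for every $t>0$,
> $$\sum_{u:\,Q(u)=j}\nu(u)\,(t-g(u))^+\le\Big(t\sqrt{\frac{v_j}{2\tau}}+\sqrt\gamma\Big)^2.$$
> In particular, the users of cell $j$ with $g(u)\le2r$ have total share at most $\epsilon v_j$.

*Proof.* See Appendix A.2.

At an exact minimum of $W$, the proof shows that the average of $\min(g,t)$ over each cell is at least $\tau(1-e^{-t/\tau})$. This is the value for an exponential random variable with mean $\tau$. In [6], such a comparison holds over the random choice of shifts. Here it holds for one fixed vector, in all cells at once.

### 3.4 The Calibration Algorithm

Let $V_j(s)$ be the share of the nominal demand that reaches proxy $j$ when its offset is $s$ and the other offsets are fixed. Site $j$ can measure this curve by varying its own offset. Define
$$W_j(s)=\int_0^sV_j(\sigma)\,d\sigma+\tau e^{-s/\tau},\qquad s\in[0,\infty].$$
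As a function of $p_j$, the cost $c(u)$ has slope one while $u$ is routed to $j$, and slope zero afterwards. A change of $p_j$ therefore changes $W$ and $W_j$ by the same amount, so $W$ is an exact potential in the sense of [12].

> **Algorithm 1: Offset calibration at site $j$**
>
> 1. Initialize $p_j\leftarrow\tau\ln N$.
> 2. In each of $\lceil\tau\ln N/\gamma\rceil$ rounds, on the turn of site $j$:
>    - **Measure** $V_j(\cdot)$ and find a minimizer $s^*$ of $W_j$ on $[0,\infty]$.
>    - **Update** $p_j\leftarrow s^*$ if $W_j(s^*)<W_j(p_j)-\gamma$.
> 3. After the last round, **withdraw** if no user is routed to $j$.

A minimizer exists by compactness. The last announced site never withdraws in Step 2, since it has $W_j(\infty)=\infty$. The sites share a turn schedule, the constants $N,\tau,\gamma$ and the total nominal demand. They exchange no load information, and they know neither the distances nor the resolvers.

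### 3.5 Convergence and Performance of the Algorithm

The user locations have *doubling dimension at most $\kappa$* if every set of them can be split into at most $2^\kappa$ sets of at most half its diameter.

> **Theorem 3.3.** Step 2 makes at most $250\ln N/(\epsilon^2\nu_{\min})$ updates and ends at a stable vector. The output has the following properties.
>
> 1. For every $(r,\delta)$-local resolver assignment, every node has $v_j>0$ and the leak is at most $\delta+\epsilon$.
> 2. $D\le D_0+\tau\ln N$.
> 3. For every $y>0$, the users with $d(u,Q(u))>d_0(u)+y$ have total share at most $4Ne^{-y/\tau}$.
> 4. If the user locations have doubling dimension at most $\kappa$, then, independently of $N$,
> $$D\le D_0+\tau\Big[8+2(\kappa+1)\ln\big(12+8\kappa+4D_0/\tau\big)\Big].$$

*Proof.* See Appendix A.3.

## 4. The Greedy Load-Management Heuristic

### 4.1 Analysis under Small Leak

A leak below one half makes $F$ diagonally dominant. That diagonal dominance gives global convergence is classical for Lotka–Volterra equations [13]. We include a short proof of the version that we need.

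> **Lemma 4.1.** Suppose that the leak is at most $\lambda<1/2$ and that $T_j=v_j>0$ at every node. Then, for every arrival vector, the admitted rates $A_jx_j(t)$ converge to limits that do not depend on the initial state. The limiting loads satisfy $S_j\le T_j$. Moreover, for every vector $\hat x$ of admission fractions whose loads do not exceed the capacities,
> $$\lim_{t\to\infty}A_jx_j(t)\ge(1-2\lambda)A_j\hat x_j\qquad\text{for every }j.$$

*Proof.* See Appendix A.4.

### 4.2 Avoiding Locally Uncontrollable Overload

We can now state the main result.

> **Theorem 4.2.** Take any network as in Section 2, any $r>0$ and any $0<\epsilon<1/2$. Run Algorithm 1 and give each node the capacity $T_j=v_j$. Then the total capacity equals the nominal demand, and
> $$D\le D_0+\frac{5r\ln N}{\epsilon}.$$
> For every $(r,\delta)$-local resolver assignment with $\delta+\epsilon<1/2$, every arrival vector and every initial state of (3):
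>
> 1. The loads converge, and no proxy is overloaded in the limit.
> 2. In the limit, each node admits at least $1-2(\delta+\epsilon)$ times the largest rate that it admits at any overload-free operating point of the same system.

*Proof.* Combine Theorem 3.3 with Lemma 4.1 for $\lambda=\delta+\epsilon$. ∎

**Discussion.** The comparison in part 2 includes the operating point of the dual algorithm of [1], for the same routing and capacities. One calibration serves all local resolver assignments, so it need not be repeated when users change among nearby resolvers. The theorem concerns the limit and does not exclude transient overload.

The threshold $1/2$ for $\delta$ cannot be raised. Take two sites at distance $L$, each with a resolver and half of the users. Let each user choose the remote resolver with probability $\delta>1/2$. If the two locations are routed to different sites, Lemma 3.1(2) gives an overload for all capacities. Otherwise $D=L/2$, while $D_0=0$ and $L$ is arbitrary.

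## 5. Lower Bounds

All resolver assignments in this section are $(1,0)$-local. The overload statements allow the operator to choose any capacities. They remain true if a constant overload factor $K$ is tolerated.

### 5.1 The Logarithmic Price Is Necessary

> **Theorem 5.1.**
>
> 1. For every integer $K\ge1$ there is $c_K>0$ such that, for infinitely many $N$, some network with $D_0=0$ has the following property. For all offsets with $D<c_K\ln N$ and all capacities, the system admits a $K$-fold overload.
> 2. There is an absolute constant $c_0>0$ such that, for every $0<\epsilon<1/2$ and infinitely many $N$, some network has the following property. Every map from hosts to sites with leak at most $\epsilon$, whether or not it comes from offsets, has $D-D_0\ge c_0\ln N/\epsilon$.

*Proof.* See Appendix A.5.

Part 2 is the usual girth argument for low-diameter decompositions; see [14]. Part 1 needs more, because a large leak does not by itself imply overload, and because the capacities may be very uneven.

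### 5.2 Site Selection Is Not Enough

Suppose now that each site can only be announced or withdrawn, so that $p_j\in\{0,\infty\}$.

> **Theorem 5.2.** Let $K\ge1$ be an integer and put $\alpha=1/(2\log_2(2K+3))$. For infinitely many $N$ there is a network with $D_0<5$, whose user locations have doubling dimension bounded in terms of $K$, with the following property. For all offsets in $\{0,\infty\}$ with $D<N^\alpha/2$ and all capacities, the system admits a $K$-fold overload.

*Proof.* See Appendix A.6.

For $K=1$ we have $\alpha>1/5$. On these networks, safety by site selection therefore needs latency $\Omega(N^{1/5})$. With general offsets, Theorems 3.3(4) and 4.2, applied with $\epsilon=1/4$, give safety at latency $O(1)$.

## 6. Conclusion

We have treated the correlation matrix of an anycast CDN as something the operator designs. Under shortest-path routing with offsets, with mostly nearby resolvers and freely allocated capacity, every network can be configured so that greedy control is overload-free in the limit at all arrival rates. For fixed $\delta<1/2$, the worst-case latency price is of order $r\ln N$. Site selection alone can cost a polynomial factor.

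The results are analytical, and we have not tested them on traces. Real BGP policies can override prepending. Calibration may also concentrate capacity at few sites, and our bound on its duration grows with $1/\nu_{\min}$. It would be useful to find a faster, parallel calibration, and to learn what is possible when each site has a hard capacity limit.

## Appendix

### A.1 Proof of Lemma 3.1

**Part 1.** If $a_i>0$, then $S_i(t)\le(F^{\mathsf T}a)_i<T_i$ at all times, so $x_i\to1$ by (4). Hence $S(t)\to F^{\mathsf T}a$. The limit at $j$ exceeds $KT_j\ge T_j$, so $x_j\to0$ by (4).

**Part 2.** By symmetry, assume $T_i\ge T_j$. Take $a_i$ slightly larger than $KT_j/F_{ij}$, and set the other entries of $a$ to zero. Then $F_{ij}a_i>KT_j$ and $F_{ii}a_i<T_j\le T_i$, so part 1 applies. ∎

### A.2 Proof of Lemma 3.2

Write $v=v_j$ and $q=e^{-p_j/\tau}>0$. All sums are over cell $j$.

We first try lowering the offset. Suppose $q<v$, and lower $p_j$ to $\tau\ln(1/v)\ge0$. The first term of (5) falls by at least $\tau v\ln(v/q)$, and the second rises by $\tau(v-q)$. With $y=1-q/v$, stability gives
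$$\gamma\ge\tau v\,[-\ln(1-y)-y]\ge\tau vy^2/2.$$
Hence, whether or not $q<v$,
$$(v-q)^+\le\sqrt{2v\gamma/\tau}. \tag{7}$$

Next, raise $p_j$ by $t$. The cost $c(u)$ rises by $\min(t,g(u))$ in cell $j$ and is unchanged elsewhere. Stability gives
$$\sum\nu(u)\min(t,g(u))\ge\tau q\,(1-e^{-t/\tau})-\gamma. \tag{8}$$
We have $(t-g)^+=t-\min(t,g)$ and $t-t^2/(2\tau)\le\tau(1-e^{-t/\tau})\le t$. Therefore
$$\begin{aligned}
\sum\nu(u)(t-g(u))^+&\le v\big[t-\tau(1-e^{-t/\tau})\big]+(v-q)^+t+\gamma\\
&\le\frac{vt^2}{2\tau}+t\sqrt{\frac{2v\gamma}{\tau}}+\gamma.
\end{aligned}$$
This is the first claim.

Now take $t=4r$. Since $v\ge\nu_{\min}$, we have $\gamma\le r^2v/(10\tau)$. The bound is then at most
$$(\sqrt8+\sqrt{0.1})^2\,r^2v/\tau<10r^2v/\tau.$$
Each user with $g(u)\le2r$ contributes at least $2r\nu(u)$ to the sum. These users thus have total share at most $5rv/\tau=\epsilon v$. ∎

### A.3 Proof of Theorem 3.3

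**Termination and part 2.** Initially $W=D_0+\tau\ln N+\tau$. By (6), we always have $W\ge D+\tau\ge D_0+\tau$. Each update lowers $W$ by more than $\gamma$, so the number of updates is less than
$$\tau\ln N/\gamma=250\ln N/(\epsilon^2\nu_{\min}).$$
Some round therefore has no update. From then on the vector is stable and does not change. Since $W$ never increases, $D\le D_0+\tau\ln N$.

Step 3 does not change the routing of any user, and it can only increase margins. Below, $p$ and $c$ refer to the stable vector before Step 3.

**Part 1.** After Step 3, every announced site has $v_j>0$. Suppose that $g(u)>2r$ and $d(u,\ell)\le r$. The distances from $\ell$ and from $u$ to any site differ by at most $r$, so $Q(\ell)=Q(u)$. Thus a request in cell $j$ contributes to the left side of (1) only if its margin is at most $2r$ or its resolver is farther than $r$. These two kinds have shares at most $\epsilon v_j$, by Lemma 3.2, and $\delta v_j$.

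**Part 3.** Note that $\gamma\le\tau\nu_{\min}/4$. We claim that, for every site $s$ and every nonempty set $E$ of user locations with total share $w$,
$$\sum_{u\in E}\nu(u)\,[c(u)-d(u,s)]\le\tau w\Big(\ln\frac1w+\frac54\Big). \tag{9}$$
Put $\omega=\tau\ln(1/w)$. If $p_s\le\omega$, then $c(u)\le d(u,s)+\omega$, and (9) follows. Otherwise, lower $p_s$ to $\omega$. The first term of (5) falls by at least $\sum_{u\in E}\nu(u)[c(u)-d(u,s)-\omega]$, and the second rises by at most $\tau w$. Stability and $\gamma\le\tau w/4$ give (9).

Let $E$ consist of the users with $d(u,s)=d_0(u)$ and $d(u,Q(u))>d_0(u)+y$. Since $c(u)\ge d(u,Q(u))$, inequality (9) gives $w\le e^{5/4-y/\tau}<4e^{-y/\tau}$. Summing over $s$ proves part 3.

**Part 4.** We first show that $e^{-p_j/\tau}\le2v_j$ whenever $v_j>0$. Otherwise, raising $p_j$ by $\tau\ln2$ would change $W$ by less than $\tau v_j(\ln2-1)<-\gamma$. It follows that
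$$\sum_u\nu(u)c(u)=D+\sum_{j:\,v_j>0}v_jp_j\ge D+\tau H(Q)-\tau\ln2.$$
Let $Q'$ be any map from user locations to sites, with mean latency $D'$. Summing (9) over its cells, and using $5/4+\ln2<2$, we obtain
$$D+\tau H(Q)\le D'+\tau H(Q')+2\tau. \tag{10}$$

We now construct $Q'$. Let $n(u)=\lceil\log_2(1+d(u,Q(u))/\tau)\rceil$. The users with given values of $Q(u)$ and $n(u)=n$ form a set of diameter at most $2^{n+1}\tau$. Split this set into at most $2^{\kappa(n+1)}$ pieces of diameter at most $\tau$. Let $Q'$ send each piece to a site nearest to one of its members. By the triangle inequality, $D'\le D_0+2\tau$.

Regard $u$ as random with law $\nu$. Comparing the law of $n$ with the distribution $2^{-(n+1)}$ gives $H(n)\le\ln2\cdot\mathbb E[n+1]$. The site $Q'(u)$ is determined by $Q(u)$, $n(u)$ and the index of the piece. The chain rule and Jensen's inequality give
$$H(Q')-H(Q)\le(\kappa+1)\ln2\cdot\mathbb E[n+1]\le(\kappa+1)\ln(4+4D/\tau).$$
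Put $y=(D-D_0)/\tau$, $b=D_0/\tau$ and $k=\kappa+1$. Then (10) yields
$$y\le4+k\ln\big(4(1+b+y)\big)\le4+k\ln\big(4(1+b+2k)\big)+y/2.$$
The last step uses $1+b+y\le(1+b+2k)(1+y/(2k))$. Solving for $y$ proves part 4. ∎

### A.4 Proof of Lemma 4.1

Put $z_j=a_jx_j$, $\theta=\lambda/(1-\lambda)<1$ and
$$b_j(z)=\frac{T_j-\sum_{i\ne j}F_{ij}z_i}{F_{jj}}.$$
Then $T_j-S_j=F_{jj}(b_j(z)-z_j)$. By (1), $F_{jj}\ge(1-\lambda)T_j$, and $b_j$ is $\theta$-Lipschitz in the maximum norm. Let $\pi_j$ be the projection onto $[0,a_j]$. The map $z\mapsto(\pi_j(b_j(z)))_j$ is a contraction, so it has a unique fixed point $z^*$.

**Convergence.** Let $\eta=\limsup_t\|z(t)-z^*\|_\infty$, which is finite, and take $\eta'>\eta$. If $a_j=0$, then $z_j=z_j^*=0$. Fix $j$ with $a_j>0$. For all large $t$,
$$b_j(z(t))\le\bar b:=b_j(z^*)+\theta\eta'.$$
Consider any level $y$ with $\pi_j(\bar b)<y<a_j$. Then $y>0$ and $y>\bar b$. For large $t$, whenever $z_j\ge y$, the derivative in (4) is at most $-\beta F_{jj}(y-\bar b)<0$. So $z_j$ eventually falls below $y$ and stays there. Hence
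$$\limsup_t z_j(t)\le\pi_j(\bar b)\le z_j^*+\theta\eta'.$$
If there is no such level, then $\pi_j(\bar b)=a_j$ and the first inequality is trivial. The symmetric argument gives $\liminf_t z_j(t)\ge z_j^*-\theta\eta'$. Thus $\eta\le\theta\eta'$ for all $\eta'>\eta$, and so $\eta=0$.

**Absence of overload.** For every $i$ we have $z_i^*\le T_i/F_{ii}\le1/(1-\lambda)$. By (1),
$$b_j(z^*)\ge(1-\theta)\,T_j/F_{jj}>0.$$
Therefore $z_j^*=\min(a_j,b_j(z^*))\le b_j(z^*)$, which says that $S_j\le T_j$ in the limit.

**Comparison.** If $\hat x$ overloads no proxy, then $a_j\hat x_j\le\min(a_j,T_j/F_{jj})$. Hence $z_j^*\ge(1-\theta)a_j\hat x_j$. Finally, $\theta\le2\lambda$. ∎

### A.5 Proof of Theorem 5.1

We use the theorem of Erdős and Sachs [15] in the following form. For every $\Delta\ge3$, there are arbitrarily large connected $\Delta$-regular graphs whose girth is at least a positive constant, depending on $\Delta$, times the logarithm of their order. Let $G$ be such a graph on $N$ vertices. Let $\rho$ be the largest integer for which $6\rho+3$ is less than the girth, so that $\rho=\Omega_\Delta(\ln N)$.

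**Part 1.** Take $\Delta=6K+6$, with unit edge lengths. Every vertex is a site, a resolver and a user location of share $1/N$. Each user chooses a uniformly random neighbor as its resolver. Then $D_0=0$. A common factor in $F$ can be absorbed into $a$, so we let $F_{ij}$ count the ordered adjacent pairs from cell $i$ to cell $j$.

Suppose that $D<\rho/(3\Delta^2)$. Let $s_j$ be the number of vertices in cell $j$, and consider only nonempty cells. Call a vertex *far* if it is more than $\rho$ from its site, and *near* otherwise. Call an edge *far* if it has a far end, and *near* otherwise.

*The shape of a cell.* Suppose that $Q(u)=j$ and that $u'$ lies on a shortest path from $u$ to $j$. For every site $i$,
$$d(u',i)+p_i\ge d(u,i)+p_i-d(u,u')\ge d(u',j)+p_j.$$
Equality throughout requires $i$ to tie with $j$ at $u$, and then $i\ge j$. Thus $Q(u')=j$, as in [6, Lemma 4.1]. The near vertices of a cell, if there are any, therefore induce a connected graph of radius at most $\rho$. By the girth, this graph is a tree. Moreover, no three cells are pairwise joined by near edges, since this would give a cycle of length at most $6\rho+3$.

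*Counting edges.* There are fewer than $N/(3\Delta^2)$ far vertices, and so fewer than $N/(3\Delta)$ far edges. Let $e_j$ count the ends of far edges in cell $j$. Call the cell *clean* if $e_j\le s_j$. The other cells contain fewer than $2N/(3\Delta)$ vertices, so they meet fewer than $2N/3$ edges.

Thus fewer than $N$ edges are far or meet a cell that is not clean. Fewer than $N$ near edges lie inside cells. Since $G$ has $(3K+3)N$ edges, more than $(3K+1)N$ near edges join two distinct clean cells.

*Constructing the overload.* Put $t_j=T_j/s_j$. Assign each of these edges to whichever of its two cells has the smaller value of $t$, breaking ties arbitrarily. Some cell $j$ receives more than $(3K+1)s_j$ edges. Let $I$ be the set of cells at their other ends. Define
$$a_i=\frac{t_j}{3+1/K}\quad(i\in I),\qquad a_i=0\quad(i\notin I).$$
No near edge joins two different cells of $I$. Hence, for $i\in I$,
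$$(F^{\mathsf T}a)_i\le\frac{t_j(2s_i+e_i)}{3+1/K}\le\frac{3t_is_i}{3+1/K}<T_i.$$
On the other hand,
$$(F^{\mathsf T}a)_j>\frac{(3K+1)s_jt_j}{3+1/K}=KT_j.$$
Lemma 3.1(1) completes the proof of part 1.

**Part 2.** Take $\Delta=12$, so that $G$ has $6N$ edges. Replace each edge by a path of $L=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$ unit edges. The sites are the $N$ original vertices. The pair (user, resolver) is a uniformly random ordered pair of adjacent vertices of the new graph. Then $D_0\le L/2$.

A map with leak at most $\epsilon$ separates the ends of at most $6NL\epsilon\le3N$ unit edges. So at least $3N$ of the paths are each mapped entirely to one site.

Consider the paths that are mapped entirely to $j$ and have both ends within $\rho$ of $j$ in $G$. By the girth, they form a forest on the original vertices mapped to $j$. Over all $j$, there are fewer than $N$ such paths. Each of the remaining paths, of which there are more than $2N$, lies at distance at least $\rho L$ from its site. They carry more than a third of the demand. Hence
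$$D-D_0\ge(\rho/3-1/2)L=\Omega(\ln N/\epsilon).\qquad∎$$

### A.6 Proof of Theorem 5.2

**The network.** Let $m=2K+3$. Take an alphabet of $m^2$ letters, divided into $m$ *classes* of $m$ letters each. The sites are the $N=m^{2h}$ words of length $h$, indexed from $1$ to $N$ in any order.

For distinct words $x,y$, let $k\in\{1,\dots,h\}$ be the highest position at which they differ. Put
$$\Lambda(x,y)=\begin{cases}2^k&\text{if }x_k,y_k\text{ are in different classes},\\2^{k+1}&\text{if they are in the same class},\end{cases}$$
and put $\Lambda(x,x)=2$.

We have $\Lambda(x,z)\le\Lambda(x,y)+\Lambda(y,z)$. This is clear if two of the words coincide. Otherwise, let $k$ be the highest position at which $x$ and $z$ differ. If $y$ agrees with $x$ or with $z$ at all positions $\ge k$, then one term on the right equals the left side. If not, both terms are at least $2^k$.

Let $\iota(y)\in(0,1/3]$ be the index of $y$ divided by $3N$. For each word $x$, create two hosts $x^+$ and $x^-$, joined by an edge of length one. Join $x^\pm$ to every site $y$ by an edge of length
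$$\Lambda(x,y)+2\pm\iota(y), \tag{11}$$
and use the shortest-path metric.

The edge (11) is itself a shortest path. Indeed, passing through the twin host adds one and saves at most $2/3$. A path with three or more host–site edges has length at least $\Lambda(x,y)+5$.

All hosts have equal demand, and each uses its twin as its resolver. This assignment is $(1,0)$-local, and $D_0<5$.

A *$k$-block* is the set of all words with prescribed letters at the positions above $k$. Two hosts whose words have highest differing position $k$ are at distance between $2^k$ and $2^{k+1}+7\le2^{k+3}$. Consider a set of hosts whose smallest enclosing block is a $k$-block. If $k\ge5$, splitting it into $(k-4)$-blocks halves its diameter. If $k\le4$, split it into single hosts. The doubling dimension is therefore at most $\log_2(2m^8)$.

**The matrix $F$.** Fix a set of announced sites, all with offset zero. Let $M(x)$ be the set of announced sites that minimize $\Lambda(x,\cdot)$. Distinct values of $\Lambda$ differ by at least two. By (11), $x^+$ is therefore routed to the member of $M(x)$ with the lowest index, and $x^-$ to the one with the highest. Up to a common factor,
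$$F_{ii}=2\,\#\{x:M(x)=\{i\}\},$$
$$F_{ij}=F_{ji}=\#\{x:\min M(x)=i,\ \max M(x)=j\}\qquad(i<j).$$

If only one site is announced, then more than half of the words differ from it at position $h$. In that case $D\ge2^h/2=N^\alpha/2$. So assume that at least two sites are announced.

Choose the least $k\ge1$ for which some $k$-block $P$ contains at least two announced sites. Let $X$ be the set of announced sites in $P$, and put $i=\min X$ and $j=\max X$. The block $P$ splits according to the $k$th letter into $m^2$ *sub-blocks* of size $B=m^{2(k-1)}$. Each contains at most one announced site. The *class* of a word of $P$, or of its sub-block, is the class of its $k$th letter.

For $x\in P$ and an announced site $y$, the definition of $\Lambda$ gives three facts.

- If $y$ is in the sub-block of $x$, then $\Lambda(x,y)\le2^k$. Equality holds for at least a fraction $(m-1)/m^2$ of the words $x$ in that sub-block, and always when $k=1$.
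- If $y\in P$ has a different class from $x$, then $\Lambda(x,y)=2^k$.
- In all other cases, $\Lambda(x,y)\ge2^{k+1}$.

For $x\notin P$ we have $\Lambda(x,i)=\Lambda(x,j)$. Such words contribute to neither $F_{ii}$ nor $F_{jj}$.

**Case 1: $X$ meets at least three classes.** Every $x\in P$ has at least two announced sites with $\Lambda=2^k$. So $M(x)=\{i\}$ forces $\Lambda(x,i)<2^k$, and $x$ lies in the sub-block of $i$. The same holds for $j$. Thus $F_{ii},F_{jj}\le2B$.

At least $m(m-2)$ sub-blocks have a class different from those of $i$ and $j$. In each of them, at least $B(m-1)/m^2$ words have no announced site with $\Lambda<2^k$. These words satisfy $\{i,j\}\subseteq M(x)\subseteq X$. Hence
$$F_{ij}\ge\frac{B(m-1)(m-2)}{m}>B(m-3)=2BK.$$

**Case 2: $X$ meets at most two classes.** All words of $P$ in the other classes have $M(x)=X$. Hence
$$F_{ij}\ge Bm(m-2)>2BmK.$$
If $M(x)=\{i\}$, then either $x$ lies in the sub-block of $i$, or $\Lambda(x,j)>\Lambda(x,i)\ge2^k$. In the latter case, $x$ lies in one of the $m-1$ other sub-blocks of the class of $j$. Thus $F_{ii}\le2Bm$, and likewise $F_{jj}\le2Bm$.

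In both cases, $F_{ij}=F_{ji}>K\max(F_{ii},F_{jj})$. Lemma 3.1(2) gives a $K$-fold overload for all capacities. ∎
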